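# Model Checking Constraint LTL over Automatic Relations Closed under Repetition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint automaton is a Büchi automaton with registers whose transitions restrict the current and the next register values. We let the registers hold infinite words, which can encode finite words, integers or sets, and we take as constraints relations recognised by synchronous automata. Emptiness is then undecidable in general. We prove that it is in 2EXPSPACE if all constraints are *repetitive*: for some $k\ge1$, they remain true when disjoint blocks of positions are repeated $k$ more times in all arguments at once. Satisfiability of constraint LTL, and model checking such automata against it, are 2EXPSPACE-complete when the relations in the formula and their complements are repetitive. The upper bound covers finitely branching trees with prefix order, lexicographic order and length comparisons. It also covers the integers with order, congruences and bitwise operations. For constraints that evaluate products in a fixed finite monoid we obtain the exact boundary: the logic is decidable if and only if the monoid is a union of groups.

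## 1 Introduction

Constraint LTL replaces the propositions of LTL by relations between data values at nearby points in time. Its decidability depends on the available relations. A successor relation already allows one to simulate counter machines. Positive results are known for the integers with order and congruences [9], for gap-order constraints [7], and for words with the prefix order [8, 14].

Kartzow and Weidner [14] treat trees with prefix order and lexicographic order. They observe that inserting a gap into the tree turns a run of a constraint automaton into another run, and they combine this with a well-quasi-order on configurations. Their method does not handle the length comparisons of Demri and Deters [8], and they ask whether the two logics can be united.

Over a finite alphabet, all these constraints are automatic, that is, recognised by automata that read the arguments synchronously. Such relations are also the transition relations of regular model checking [6]. This suggests a wider question: which property of automatic constraints makes verification decidable?

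Our goal is to show that a single closure property suffices. Write the arguments of a relation one above the other, so that they form a word of columns. The relation is *repetitive* if, for some fixed $k\geq 1$, it is closed under replacing factors $z$ of this word by $z^{k+1}$. Our technical main result is that emptiness of constraint automata with repetitive constraints is in 2EXPSPACE. The constraints are part of the input, and both the runs and the data words may be infinite.

We deduce that constraint LTL is 2EXPSPACE-complete over *stable* relations, which are the repetitive relations with a repetitive complement. This answers the question of Kartzow and Weidner for all finite branching degrees. Decidability persists when we add letterwise operations, tests for group languages and infinite branches. Over the integers, it allows the unbounded bitwise operations *and*, *or*, *xor* and *not* alongside order and congruences. Finally, among constraints defined by products in a fixed finite monoid, the method reaches every decidable case.

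The relation to earlier work is as follows.

1. From [14] we take the plan of stretching runs until they can be glued together. Our stretching order is not a well-quasi-order, because the square-free words over three letters form an infinite antichain. We use an amalgamation property instead (Proposition 13).
2. That property rests on the decomposition of words that Green and Rees [12] introduced for semigroups satisfying $x^{k+1}=x$; see also [13]. We only have the inequality $x\le x^{k+1}$, and we must preserve the constraints on arbitrarily many other words in the run. Related inequalities are studied in [1, 2].
3. Our analysis of infinite runs uses a Ramsey argument in the style of [18, 5]. Those papers decide recurrent reachability on finite words or trees when an automaton for the reachability relation is given. We make no assumption on that relation.
4. For their own logics, [7, 8, 9, 14] give PSPACE bounds, which are better than ours. We do not treat length comparisons in the infinitely branching tree. The suffix and infix orders, studied by Michaliszyn [16], are not synchronous relations.

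Several questions remain open. We do not know whether the result extends to constraint automata on infinite trees, and hence to CTL\*, as it does for the ordered integers [10]. We also leave open the exact complexity for the integers with bitwise operations. Lastly, our boundary concerns monoids, and it does not classify individual automatic structures.

## 2 Model Checking LTL with Repetitive Constraints

We first define the constraints and the logic. We then state the theorem on constraint automata and derive its consequences. Its proof occupies Section 3.

### 2.1 LTL with Constraints

Let $\Sigma$ be a finite alphabet. For words $x,y$ of the same length, $x\otimes y$ is the word of pairs of their letters. In the same way we identify a relation $R\subseteq(\Sigma^\omega)^r$ with a language over $\Sigma^r$, whose letters we call *columns*. The relation is *automatic* if a Büchi automaton accepts this language.

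**Definition 1.** An automatic relation $R$ is *repetitive* if there are $k\ge1$ and a *threshold* $m\ge0$ such that
$$u_0z_1u_1z_2u_2\cdots\in R\ \text{ and }\ |u_0|\ge m\quad\Longrightarrow\quad u_0z_1^{k+1}u_1z_2^{k+1}u_2\cdots\in R .$$
Here the $u_i$ and $z_i$ are finite, possibly empty, words of columns. The relation is *stable* if both it and its complement are repetitive.

One may replace $k$ by any multiple and $m$ by any larger number. Repetitive relations are closed under union, intersection and projection. The threshold serves to accommodate constants.

Formulas of constraint LTL are given by
$$\varphi::=R(\mathsf X^{i_1}x_1,\dots,\mathsf X^{i_r}x_r)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi,$$
where $R$ is stable, the $x_j$ are variables, and exponents are written in unary. A formula with $n$ variables is evaluated on a *data word*, which is an infinite sequence of $n$-tuples over $\Sigma^\omega$. The term $\mathsf X^ix$ denotes the value of $x$ after $i$ steps.

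**Example 2.** The operation in Definition 1 preserves the set of columns that occur and the order of their first occurrences. It also preserves the set of columns that occur infinitely often, and the order of the last occurrences of the others. Every relation determined by these data is stable. In particular, equality is stable.

1. *Trees.* Let $\Sigma=\Gamma\cup\{0\}$ for a finite ordered alphabet $\Gamma$ with $0\notin\Gamma$. A word $x$ represents its longest prefix $\nu(x)$ without $0$, which is a node or an infinite branch of the tree $\Gamma^*$. Finiteness of $\nu(x)$ is stable. Write $\sqcap$ for the longest common prefix.

   Consider the first column in which $x$ has $0$ or differs from $y$. It is preceded by exactly $|\nu(x)\sqcap\nu(y)|$ columns. This column, or its absence, determines equality, prefix order and lexicographic order of $\nu(x)$ and $\nu(y)$. So these relations are stable, as is
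   $$|\nu(x)\sqcap\nu(y)|\le|\nu(x')\sqcap\nu(y')|.$$
   For $c\in\Gamma^*$, the test $\nu(x)=c$ is stable with threshold $|c|+1$.

   Under repetition, the part of a word before its first $0$ changes only by repetitions of its own factors. Hence, on finite words of equal length, letterwise operations and the right-to-left lexicographic order are stable. So is membership in a language recognised by a finite group, with $k$ the exponent of the group.

2. *Integers.* Write integers in two's complement, least significant bit first. They form the stable set of ultimately constant words over $\{0,1\}$. The graphs of the bitwise operations only restrict which columns occur. The order is determined by the signs and the last column with different bits.

   For odd $p$, a word $u$ acts on $\mathbb Z/p\mathbb Z$ by the permutation $t\mapsto\operatorname{val}(u)+2^{|u|}t$. The residues of $u0^\omega$ and $u1^\omega$ are the images of $0$ and $-1$. If $k$ is the exponent of this permutation group, repetition preserves them. Congruences modulo powers of two, and equality with a constant, are stable with a suitable threshold.

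3. *One-sided constraints.* For fixed $d\ge1$, the gap constraint $x+d\le y$ is a projection of a chain of strict inequalities, so it is repetitive. Through the encoding $\nu$, every length-preserving regular relation on finite words that is closed under $uzv\mapsto uz^{k+1}v$ also gives a repetitive relation.

### 2.2 Constraint Automata

An *$n$-dimensional repetitive constraint automaton* is a tuple $\mathbb A=(Q,I,F,\delta)$. Here $Q$ is a finite set of states, $I,F\subseteq Q$ are the initial and final states, and $\delta$ is a finite set of transitions $(p,\gamma,q)$. The guard $\gamma$ is a positive Boolean combination of *literals* $R(\bar v)$ or $\neg R(\bar v)$ in the variables $x_1,\dots,x_n,y_1,\dots,y_n$. Each literal must define a repetitive relation.

Configurations are the elements of $Q\times(\Sigma^\omega)^n$. We write $(p,\bar x)\to(q,\bar y)$ if $\gamma(\bar x,\bar y)$ holds for some transition $(p,\gamma,q)$. An infinite run is *accepting* if it starts in a state of $I$, with arbitrary register values, and visits $F$ infinitely often. Its sequence of register values is then an accepted data word.

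In all decision problems, the input lists $\Sigma$, a Büchi automaton for each relation, and a common threshold in unary. The number $k$ need not be given.

**Theorem 3.** *Emptiness of repetitive constraint automata is in 2EXPSPACE. For every fixed dimension it is in EXPSPACE.*

The proof gives a space bound that is polynomial in the size of $\mathbb A$ and doubly exponential in $|\Sigma|$, the dimension, the threshold and the total size of the distinct literals.

### 2.3 Satisfiability and Model Checking of Constraint LTL

The *satisfiability problem* asks whether a formula has a model. Following [14], the *model checking problem* asks whether a given repetitive constraint automaton accepts some model of a given formula.

**Theorem 4.** *For constraint LTL with stable relations, satisfiability and model checking are 2EXPSPACE-complete. Hardness holds for a fixed finite set of stable relations over $\{0,1\}$.*

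*Proof.* Satisfiability is model checking for an automaton that accepts everything. So let $\mathbb A$ and $\varphi$ be given.

Replace the terms $\mathsf X^ix$ by new variables $x^{(i)}$. Require at all times that $x^{(0)}=x$ and $x^{(i+1)}=\mathsf Xx^{(i)}$. Now treat the atomic constraints as propositions and apply the translation of LTL into Büchi automata [19]. The guards of the resulting automaton are conjunctions of atoms and negated atoms. These literals are repetitive, because the relations are stable.

The product of this automaton with $\mathbb A$ is nonempty exactly when the instance is positive. It has exponential size, but its dimension and the total size of its distinct literals are polynomial. The bound following Theorem 3 gives membership in 2EXPSPACE. Hardness is proved in Appendix B. ∎

A formula can require that all variables always lie in a given stable set. Example 2 therefore yields the following.

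**Corollary 5.** *Satisfiability and model checking for constraint LTL are decidable over the structures below. They are in 2EXPSPACE for every fixed finite selection of the listed relations.*

1. *The tree $\Gamma^*$, or $\Gamma^*\cup\Gamma^\omega$, for finite $\Gamma$, with constants, prefix order, lexicographic order and comparisons between lengths of longest common prefixes. One may add tests for group languages and, on finite words of equal length, letterwise operations and the right-to-left lexicographic order.*
2. *The integers with constants, order, congruences modulo constants and all bitwise operations.*

For a natural family of constraints, stability is also necessary. Let $M$ be a finite monoid and $\Sigma=\{0,1\}$, and let $\mathbf 0$ be the zero column. An *$M$-constraint* is a relation $\{w\mathbf 0^\omega\mid h(w)\in U\}$, where $U\subseteq M$ and $h:(\Sigma^r)^*\to M$ is a morphism with $h(\mathbf 0)=1$. Consider the logic defined as above, with arbitrary $M$-constraints as its atoms.

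**Theorem 6.** *Satisfiability of LTL with $M$-constraints is decidable if and only if $M$ is a union of groups.*

*Proof.* If $M$ is a union of groups, it satisfies $t^{k+1}=t$ for some $k\geq1$. All $M$-constraints are then stable, and Theorem 4 applies.

Otherwise some $t\in M$ differs from $t^j$ for all $j\ge2$. Then $t^j=1$ holds only for $j=0$, and $t^j=t$ only for $j=1$. Map a chosen set of nonzero columns to $t$ and all other columns to $1$. This lets us say that the chosen columns do not occur, or that there is exactly one occurrence of them.

Thus $X=\emptyset$, $X\subseteq Y$ and $|Y\setminus X|=1$ are $M$-constraints on finite subsets of $\mathbb N$. They provide zero tests, increments and decrements for counters stored as cardinalities. Tests $X=\emptyset$ also serve as propositions for control states. Hence the halting problem of two-counter machines reduces to satisfiability. ∎

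## 3 Emptiness of Repetitive Constraint Automata

We first describe a class of transformations that preserve runs. We then assign one of finitely many types to every finite word, and show that words of the same type can be transformed into a common word. This allows us to characterise emptiness by reachability in a finite graph of types.

### 3.1 Expansions and Domination

Fix an $n$-dimensional automaton $\mathbb A$ and put $A=\Sigma^n$. Configurations are then elements of $Q\times A^\omega$, and literals are languages over $A^2$.

If the threshold $m$ is positive, we move the first $m$ letters into the state. The new state set is $Q\times A^m$. A transition from $(p,u)$ to $(q,v)$ uses the left quotients of the old literals by $u\otimes v$. These quotients are repetitive with threshold $0$. **From now on the threshold is $0$.**

The *transition matrix* of a word in a Büchi automaton records, for each pair of states, whether the word labels a path between them and whether some such path visits an accepting state. For an $\omega$-regular language $L$ and nonempty words $u,v$, put $u\le_Lv$ if
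$$xuyz^\omega\in L\Rightarrow xvyz^\omega\in L\qquad\text{and}\qquad x(uy)^\omega\in L\Rightarrow x(vy)^\omega\in L$$
for all finite words $x,y,z$ with $z$ nonempty. We use the following standard facts [3, 17].

**Lemma 7.** *The preorder $\le_L$ is compatible with concatenation. Words with the same transition matrix in a Büchi automaton for $L$, or for its complement, are $\le_L$-equivalent. If $u_i\le_Lv_i$ for all $i$ and $u_1u_2\cdots\in L$, then $v_1v_2\cdots\in L$.*

Intersect the preorders $\le_L$ over all literals $L$. Let $N$ be the resulting ordered quotient of $(A^2)^+$, with a new identity adjoined. The transition matrices for a relation also serve for its complement and its left quotients. So $|N|$ is at most exponential in the total size of the distinct original literals, and $N$ can be computed in time exponential in that size, $n$, $|\Sigma|$ and $m$.

Since the literals are repetitive, we can fix $k\geq1$ such that
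$$g\le g^{k+1}\quad\text{and}\quad g^kg^k=g^k\qquad\text{for all }g\in N.$$

A *repetition step* turns a finite word $uzv$ into $uz^{k+1}v$. If $w'$ arises from $w$ by zero or more steps, we call it an *expansion* of $w$ and write $w\leadsto w'$. Let $\equiv$ be the equivalence generated by $\leadsto$. It is a congruence.

Write $\operatorname{alph}(w)$ for the set of letters of $w$. For nonempty $w$, let $\operatorname{pre}(w)$ be the longest prefix that misses a letter of $\operatorname{alph}(w)$, and let $\alpha_w$ be the letter following it. Symmetrically, let $\operatorname{suf}(w)$ be the longest suffix that misses a letter of $\operatorname{alph}(w)$, and let $\beta_w$ be the letter preceding it.

**Lemma 8.**

1. *If $u\equiv v$, then $u$ and $v$ have a common expansion.*
2. *If $\operatorname{alph}(y)\subseteq\operatorname{alph}(x)$, then $x$ has an expansion with prefix $xy$.*
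3. *If $w\leadsto w'$ and $w$ is nonempty, then $\operatorname{alph}(w)=\operatorname{alph}(w')$, $\alpha_w=\alpha_{w'}$, $\beta_w=\beta_{w'}$, $\operatorname{pre}(w)\leadsto\operatorname{pre}(w')$ and $\operatorname{suf}(w)\leadsto\operatorname{suf}(w')$.*
4. *If $x,v$ are nonempty, $\operatorname{pre}(x)\alpha_x\equiv\operatorname{pre}(v)\alpha_v$ and $\beta_x\operatorname{suf}(x)\equiv\beta_v\operatorname{suf}(v)$, then $x^kvx^k\equiv v$.*

Parts 2–4 go back to Green and Rees [12], and rewriting systems of this kind are studied in [15]. Appendix A contains a proof.

We need transformations that are more general than expansions. For a word $u$ of length $l$ and a word $\sigma$ over $\{1,\dots,l\}$, let $u[\sigma]$ be obtained from $\sigma$ by replacing each $i$ by the $i$-th letter of $u$.

**Definition 9.** A nonempty word $\sigma$ over $\{1,\dots,l\}$ is *admissible for length $l$* if
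$$\lambda(12\cdots l)\le\lambda(\sigma)\quad\text{for every morphism }\lambda:\{1,\dots,l\}^*\to N.$$
We say that $w$ *dominates* $u$, written $u\trianglelefteq w$, if both words are empty or $w=u[\sigma]$ for some $\sigma$ admissible for length $|u|$.

Domination is reflexive and compatible with concatenation. It is transitive, because $\sigma[\sigma']$ is admissible whenever $\sigma$ is admissible and $\sigma'$ is admissible for length $|\sigma|$. It contains $\leadsto$, because $g\le g^{k+1}$. Moreover, $u\trianglelefteq w$ implies $s(u)\le s(w)$ for every morphism $s$ into $N$.

Admissibility does not depend on the letters of $u$, so one $\sigma$ can be applied to many words at once. A *rearrangement* $\rho$ is given by a partition of the positions of an infinite word into finite intervals, together with an admissible word for each interval. It acts on infinite words interval by interval.

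**Lemma 10.** *If $(p,x)\to(q,y)$ and $\rho$ is a rearrangement, then $(p,\rho(x))\to(q,\rho(y))$.*

*Proof.* Each block of $\rho(x)\otimes\rho(y)$ dominates the corresponding block of $x\otimes y$, so its value in $N$ is at least as large. By Lemma 7, every true literal remains true. Guards are positive in the literals. ∎

### 3.2 Domination and Types of Words

Let $B$ be one of the alphabets $A$ and $A^2$.

**Definition 11.** The *type* of a word over $B$ is defined by $\tau(\varepsilon)=\emptyset$ and
$$\tau(w)=\bigl(\tau(\operatorname{pre}(w)),\ \alpha_w,\ (s(w))_s,\ \beta_w,\ \tau(\operatorname{suf}(w))\bigr),$$
where $s$ ranges over all morphisms $B^*\to N$.

The type determines $\operatorname{alph}(w)$. It is a binary tree of depth at most $|B|$, each of whose inner nodes carries two letters and $|N|^{|B|}$ elements of $N$. So it can be stored in $(2|N|)^{O(|B|)}$ bits.

**Lemma 12.** *For a letter $c$, the type $\tau(wc)$ can be computed from $\tau(w)$ and $c$ in space $(2|N|)^{O(|B|)}$. Equality of types is a congruence.*

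*Proof.* The case $w=\varepsilon$ is immediate, and the values $s(wc)=s(w)s(c)$ are available.

If $c\in\operatorname{alph}(w)$, then $\operatorname{pre}(wc)=\operatorname{pre}(w)$ and $\alpha_{wc}=\alpha_w$. Otherwise $\operatorname{pre}(wc)=w$ and $\alpha_{wc}=c$.

Let $w'=\operatorname{suf}(w)c$, and compute $\tau(w')$ recursively. If $c\ne\beta_w$, then $\operatorname{suf}(wc)=w'$ and $\beta_{wc}=\beta_w$. If $c=\beta_w$, then $w'$ contains all letters of $wc$, so $\operatorname{suf}(wc)=\operatorname{suf}(w')$ and $\beta_{wc}=\beta_{w'}$.

The recursion has depth at most $|B|$. By symmetry, $\tau(cw)$ is also determined by $c$ and $\tau(w)$. ∎

Types therefore form a finite monoid. The next proposition is the core of the proof.

**Proposition 13.** *If $\tau(u)=\tau(v)$ and $u\leadsto u'$, then some expansion of $v$ dominates $u'$.*

*Proof.* We use induction on $|\operatorname{alph}(u)|$. The case $u=\varepsilon$ is trivial.

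**Adjusting the ends.** By Lemma 8(3) and the induction hypothesis, there are words $p,q$ with
$$\operatorname{pre}(u')\trianglelefteq p,\quad\operatorname{pre}(v)\leadsto p,\qquad\operatorname{suf}(u')\trianglelefteq q,\quad\operatorname{suf}(v)\leadsto q.$$
In $(u')^{k+1}$, replace the prefix $\operatorname{pre}(u')$ by $p$ and the suffix $\operatorname{suf}(u')$ by $q$. Call the result $y$. Then $u'\trianglelefteq y$ and $\operatorname{alph}(y)=\operatorname{alph}(v)$. Also $\operatorname{pre}(y)\alpha_y=p\alpha_v$ and $\beta_y\operatorname{suf}(y)=\beta_vq$.

Let $l=|y|$. There are finitely many morphisms $\lambda:\{1,\dots,l\}^*\to N$. For each, choose a word that $\lambda$ sends into the minimal ideal of its image. By Lemma 8(2), the word $12\cdots l$ has an expansion $X$ containing all the chosen words as factors. Thus $\lambda(X)$ lies in the minimal ideal of $\operatorname{im}\lambda$ for every $\lambda$.

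Put $x=y[X]$. This is an expansion of $y$, so Lemma 8(3) and (4) give
$$x^kvx^k\equiv v.\tag{1}$$

**Inserting $v$.** For each letter $c$ of $y$, choose a position $\iota(c)$ of $y$ carrying $c$. Extend $\iota$ to a morphism and set
$$\sigma=X\,\bigl(\iota(x)X^k\bigr)^{k-1}\,\iota(v)\,X^k.$$
By (1),
$$y[\sigma]=x\,(x^{k+1})^{k-1}\,v\,x^k\equiv x^kvx^k\equiv v.$$
It suffices to show that $\sigma$ is admissible. Then $u'\trianglelefteq y\trianglelefteq y[\sigma]$, and a common expansion of $y[\sigma]$ and $v$ is the required word.

Fix $\lambda$, and put $S=\operatorname{im}\lambda$, $g=\lambda(X)$ and $e=g^k$. The minimal ideal of a finite monoid is completely simple. As $g$ belongs to it, $eSe$ is a group with identity $e$ that contains $g$. Every $h$ in this group satisfies $h^k=e$, because $h^k$ is idempotent.

The order is trivial on $eSe$. Indeed, if $h\le h'$ and $t=h^{-1}h'$, then $e\le t\le t^2\le\dots\le t^k=e$, so $h=h'$.

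Extend $\lambda\circ\iota$ arbitrarily to a morphism $s:B^*\to N$. Since $\tau(u)=\tau(v)$ and $u\trianglelefteq x$, we have $s(v)=s(u)\le s(x)$. The elements $e\,s(v)\,e$ and $e\,s(x)\,e$ of the group are comparable, and hence equal. Call this element $h$. Using $g=ge$, we obtain
$$\lambda(\sigma)=g\,\bigl(s(x)e\bigr)^{k-1}s(v)\,e=g\,h^k=g\ge\lambda(12\cdots l).$$
So $\sigma$ is admissible. ∎

### 3.3 Emptiness and Iterable Types

Fix a final state $f$. We define a graph $G$ that follows a run and remembers one register value. Its vertices are the triples $(q,i,x\otimes y)$ with $q\in Q$, $i\in\{0,1\}$ and $x,y\in A^\omega$. There is an edge from $(p,i,x\otimes y)$ to $(q,j,x\otimes y')$ if $(p,y)\to(q,y')$ and either

- $j=i$, or
- $i=0$, $j=1$, $p=f$ and $x=y$.

A vertex is *initial* if $q\in I$ and $i=0$, and *reachable* if some path leads to it from an initial vertex. Thus $(f,1,x\otimes y)$ is reachable exactly when some run from an initial configuration visits $(f,x)$ and, strictly later, $(f,y)$. By Lemma 10, applying one rearrangement to all words on a path yields a path.

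A *lasso* is a tuple $W=(W_0,\dots,W_4)$ of nonempty words over $A^2$. It denotes the word $[W]=W_0W_1W_2W_3W_4^\omega$. Types and expansions of lassos are taken componentwise.

The finite graph $G_\tau$ has vertices $(q,i,\theta)$, where $\theta$ is the type of a lasso. Initial vertices are defined as in $G$. There is an edge from $(p,i,\tau(V))$ to $(q,j,\tau(V'))$ whenever corresponding components of $V$ and $V'$ have equal lengths and $G$ has an edge from $(p,i,[V])$ to $(q,j,[V'])$.

**Lemma 14.** *If $(q,j,\tau(W))$ is reachable in $G_\tau$, then $W$ has an expansion $\hat W$ such that $(q,j,[\hat W])$ is reachable in $G$.*

*Proof.* We use induction on the length of the path. For an initial vertex take $\hat W=W$.

Otherwise let $V,V'$ witness the last edge, which starts in $(p,i,\tau(V))$. By induction, $(p,i,[\hat V])$ is reachable for some expansion $\hat V$ of $V$. Apply the same repetition steps to $V'$ to obtain $\hat V'$. By Lemma 10, $(q,j,[\hat V'])$ is reachable.

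Since $\tau(V')=\tau(W)$, Proposition 13 gives an expansion $\hat W$ of $W$ that dominates $\hat V'$ componentwise. Some rearrangement therefore maps $[\hat V']$ to $[\hat W]$. Apply it to the whole path. ∎

A loop of the automaton need not be repeatable forever, as a decreasing natural number shows. The following condition takes the place of the noncontracting types of [14].

**Definition 15.** A lasso type $(\theta_0,\dots,\theta_4)$ is *iterable* if $\theta_1\theta_1=\theta_1$ and it is the type of a lasso
$$(a\otimes a,\ \ b\otimes b,\ \ c\otimes b,\ \ d'\otimes c,\ \ d\otimes d'),\tag{2}$$
where $a,b,c,d,d'\in A^+$, the words $b,c,d,d'$ have equal length, and $\tau(d)=\tau(d')$.

The idea is that the register values converge from left to right. The word $a$ is a fixed initial part, and $b$ is a block that has reached its limit. The block $c$ is about to reach its limit, while $d$ and $d'$ are blocks further to the right.

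**Proposition 16.** *The automaton has an accepting run that visits $f$ infinitely often if and only if $(f,1,\theta)$ is reachable in $G_\tau$ for some iterable type $\theta$.*

*Proof.* ($\Rightarrow$) By compactness of $A^\omega$, the register values at the visits to $f$ have a convergent subsequence $x_0,x_1,\dots$, with limit $x_\infty$. We may assume that there are $0<n_0<n_1<\cdots$ such that $x_i$ agrees with $x_\infty$ on the positions $[0,n_i)$.

Colour each quadruple $i<j<l<l'$ by the types of the five factors
$$\begin{gathered}(x_\infty\otimes x_\infty)[n_i,n_j),\qquad(x_i\otimes x_\infty)[n_i,n_j),\qquad(x_i\otimes x_j)[n_j,n_l),\\ (x_i\otimes x_j)[n_l,n_{l'}),\qquad x_i[n_j,n_l).\end{gathered}$$
By Ramsey's theorem we may pass to an infinite set of indices on which the colour is constant, and renumber. Let $\theta_1,\dots,\theta_4$ be its first four components, and let $\theta_0$ be the type of $(x_\infty\otimes x_\infty)[0,n_0)$.

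Splitting $[n_0,n_2)$ at $n_1$ shows that $\theta_1\theta_1=\theta_1$. Put $a=x_\infty[0,n_0)$. Let $d,d',c,b$ be the factors of $x_0,x_1,x_2,x_\infty$ on $[n_2,n_3)$. Then the lasso (2) has type $\theta=(\theta_0,\dots,\theta_4)$, and the fifth component of the colour gives $\tau(d)=\tau(d')$. So $\theta$ is iterable.

Take a path in $G$ from an initial vertex to $(f,1,x_1\otimes x_2)$. Write all its words above each other, forming one infinite word $Z$. The words that encode paths with the same sequence of states and flags form an $\omega$-regular language. Fix a Büchi automaton for it.

By Ramsey's theorem there are $3\le l_1<l_2<\cdots$ such that all factors $Z[n_{l_i},n_{l_{i+1}})$ have the same transition matrix. Hence
$$Z[0,n_0)\ \ Z[n_0,n_1)\ \ Z[n_1,n_2)\ \ Z[n_2,n_{l_1})\ \ Z[n_{l_1},n_{l_2})^\omega$$
also encodes such a path. The displayed cuts present all its words as lassos with the same component lengths. The last of these lassos has type $\theta$. Thus $(f,1,\theta)$ is reachable in $G_\tau$.

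($\Leftarrow$) Let (2) witness that $\theta$ is iterable. By Lemma 14, it has an expansion $V$ such that $(f,1,[V])$ is reachable in $G$, say in $t$ steps. Let $L$ be the set of words $w$ for which $(f,1,w)$ is reachable in $t$ steps.

The language $L$ is $\omega$-regular and closed under rearrangements. Hence $u\trianglelefteq w$ implies $u\le_Lw$ for nonempty words. For $0\le j\le4$ define
$$K_j=\{u\in(A^2)^+\mid v\le_Lu\text{ for every expansion }v\text{ of every word of type }\theta_j\}.$$
These sets are upward closed under domination. We establish two further properties.

**(i) Every expansion of a word of type $\theta_j$ has an expansion in $K_j$.** Let $u$ have type $\theta_j$. Its expansions form a directed set by Lemma 8(1), and $\le_L$ has finitely many equivalence classes. So some expansion $u^+$ is $\le_L$-above all expansions of $u$.

By Proposition 13, every expansion of any word of type $\theta_j$ is dominated by an expansion of $u$. Hence $u^+\in K_j$. Any other expansion of $u$ has a common expansion with $u^+$, and this lies in $K_j$.

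**(ii) $K_0K_1^iK_2K_3K_4^\omega\subseteq L$ for every $i\ge1$.** Choose an expansion $w\in K_1$ of $b\otimes b$. The word $ww$ is an expansion of a word of type $\theta_1\theta_1=\theta_1$, so $ww\le_Lw$. For $u_1,\dots,u_i\in K_1$ it follows that
$$V_1\le_Lw\le_Lw^{ik+1}\le_Lw^i\le_Lu_1\cdots u_i.$$
Each $V_j$ is $\le_L$-below all words of $K_j$, and $[V]\in L$. So (ii) follows from Lemma 7.

A *ladder of height $h$* is a sequence $y_0,y_1,\dots$ of nonempty words over $A$, all of the same length, such that $y_i=y_{h+1}$ for $i>h$ and
$$y_i\otimes y_{i+1}\in\begin{cases}K_4&\text{if }i\le h-2,\\K_3&\text{if }i=h-1,\\K_2&\text{if }i=h,\\K_1&\text{if }i>h.\end{cases}$$
Applying one admissible word to all members of a ladder gives a ladder. We show that for every $h\ge2$ there is a ladder of height $h$ whose first word is an expansion of $d$.

For $h=2$, start with $d,d',c,b,b,\dots$. Use (i) for each of the four required memberships in turn, always applying the repetition steps to all words.

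Now let a ladder of height $h$ start with an expansion $y_0$ of $d$. Since $\tau(d)=\tau(d')$, Proposition 13 gives an expansion $y_0'$ of $d'$ that dominates $y_0$. Applying the corresponding admissible word gives a ladder that starts with $y_0'$.

Apply to $d$ the repetition steps leading from $d'$ to $y_0'$, and put the resulting word in front of this ladder. The new first pair is an expansion of $d\otimes d'$. By (i), further simultaneous steps bring it into $K_4$. This gives the required ladder of height $h+1$. Ladders of heights $0$ and $1$ arise by deleting initial words.

Finally, choose a ladder $(y_{i,h})_{i\ge0}$ of each height $h$. By (i), choose also a word $\hat a$ with $\hat a\otimes\hat a\in K_0$. Put
$$x_i=\hat a\,y_{i,0}\,y_{i,1}\,y_{i,2}\cdots.$$
Then $x_i\otimes x_{i+1}\in K_0K_1^iK_2K_3K_4^\omega$. By (ii), this word belongs to $L$ for all $i\ge1$. So $(f,x_1)$ can be reached from an initial configuration, and each $(f,x_i)$ with $i\geq1$ leads to $(f,x_{i+1})$ in at least one step. Concatenating these runs gives an accepting run. ∎

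### 3.4 Emptiness and Computation of Types

*Proof of Theorem 3.* The algorithm removes the threshold and computes $N$. It then guesses $f\in F$ and a tuple $\theta$, and verifies the condition of Proposition 16.

To check that $\theta$ is iterable, it guesses $a$ and then $d\otimes d'\otimes c\otimes b$, letter by letter. By Lemma 12 it can maintain the types of $d$, $d'$ and the components of (2) without storing the words. A further computation, started from $\theta_1$, yields $\theta_1\tau(b\otimes b)$ and so checks idempotency.

Next it guesses a path in $G_\tau$ from an initial vertex to $(f,1,\theta)$, one edge at a time. For each edge it guesses the five blocks of a word $x\otimes y\otimes y'$, again letter by letter. For every block it maintains the types of $x\otimes y$ and $x\otimes y'$, the transition matrices for the literals, and a bit recording whether $x=y$. These data determine whether the blocks witness the edge.

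Apart from the automaton and the matrices, only a constant number of types is stored. Handling them takes space $(2|N|)^{O(|A|^2)}$. Here $|A|=|\Sigma|^n$, and $|N|$ is at most exponential in the total size of the distinct literals. The bound is doubly exponential in general and singly exponential for fixed $n$. Savitch's theorem removes the nondeterminism. ∎

## A Proof of Lemma 8

**Part 1.** We use the method of parallel moves. Write $u\Rightarrow v$ if $v$ arises from $u$ by replacing pairwise disjoint factors $z_1,\dots,z_j$ by their $(k+1)$-st powers. We claim that if $u\Rightarrow v$ and $u'$ arises from $u$ by one step on a factor $z$, then there is a word $v'$ with $u'\Rightarrow v'$ and $v\leadsto v'$.

If $z$ lies inside some $z_i$, obtain $v'$ by performing the step in all $k+1$ copies of $z_i$ in $v$.

Otherwise write $u=s\,pq\,y\,q'p'\,t$ with $z=qyq'$. Here $pq$ is the factor $z_i$ crossing the left end of $z$, and $q'p'$ is the one crossing its right end. Either is empty if there is no such factor. All other $z_i$ lie inside $s$, $y$ or $t$. Denote the effect of their repetition by a hat. Then
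$$v=\hat s\,(pq)^{k+1}\,\hat y\,(q'p')^{k+1}\,\hat t,\qquad u'=s\,pq\,y\,(q'qy)^k\,q'p'\,t.$$
Put
$$v'=\hat s\,(pq)^{k+1}\,\hat y\,(q'q\hat y)^k\,(q'p')^{k+1}\,\hat t.$$
Then $u'\Rightarrow v'$, and $v'$ arises from $v$ by one step on the factor $q\hat yq'$. This proves the claim.

By induction the claim extends to arbitrary $u\leadsto u'$. Every single step is a parallel step, and every parallel step is a sequence of single steps. A second induction shows that any two expansions of a word have a common expansion. Having a common expansion is therefore a transitive relation, and it coincides with $\equiv$.

**Part 2.** If $x=x_1cx_2$ for a letter $c$, then the expansion $x_1(cx_2)^{k+1}$ has prefix $xc$. Induction on $|y|$ gives the claim, each step being applied inside the prefix obtained so far.

**Part 3.** It suffices to consider one step, from $w=uzv$ to $w'=uz^{k+1}v$. The set of letters is unchanged. If $uz$ is a prefix of $\operatorname{pre}(w)$, then the same step turns $\operatorname{pre}(w)$ into $\operatorname{pre}(w')$, and the next letter is unchanged. Otherwise $\operatorname{pre}(w)\alpha_w$ is a prefix of $uz$, and hence of $w'$. The argument for suffixes is symmetric.

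**Part 4.** The prefix $\operatorname{pre}(x)\alpha_x$ contains all letters of $x$. By Part 2 it has an expansion $xt$. Write $v=\operatorname{pre}(v)\alpha_vv_1$. Then $v\equiv xtv_1$, so
$$x^kv\equiv x^{k+1}tv_1\equiv xtv_1\equiv v.$$
Symmetrically $vx^k\equiv v$. Together these give $x^kvx^k\equiv v$. ∎

## B Missing Part of Theorem 4

Identify words over $\{0,1\}$ with subsets of $\mathbb N$. We use the graphs of union and set difference, which also give equality and emptiness tests, and one further relation $\Pi$.

Fix a surjection from $\{0,1\}^{14}$ onto $S_5\times S_5$ that maps the zero vector to $(1,1)$. A tuple $\bar Y$ of fourteen sets then specifies a pair of permutations $(g_p^0,g_p^1)$ at each position $p$. Let $\Pi(X,\bar Y)$ hold if all its arguments are finite and $g_0g_1g_2\cdots\ne1$, where $g_p=g_p^1$ for $p\in X$ and $g_p=g_p^0$ otherwise. This is an $S_5$-constraint, so all three relations are stable.

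We use Barrington's theorem [4] in the following form, with no bound on length. For every Boolean function $\Phi$ of variables $\xi_j$ there is a finite sequence of instructions $(j,g^0,g^1)$, with $g^0,g^1\in S_5$, such that the product of the selected elements $g^{\xi_j}$ differs from $1$ exactly when $\Phi(\xi)=1$.

We reduce from corridor tiling of width $2^{2^n}$, which is 2EXPSPACE-complete by the standard encoding of Turing machines [11]. An instance consists of $n$ in unary, a set $T$ of tiles, horizontal and vertical compatibility relations, and two distinguished tiles. It asks for a compatible tiling of some finite height whose first and last rows begin with the respective distinguished tiles.

**Addresses.** The automaton guesses sets $U,B_1,\dots,B_n$ and keeps them fixed. For $j<2^n$, let the *cell* $E_j$ consist of those $p\in U$ whose memberships in $B_1,\dots,B_n$ spell $j$ in binary.

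The automaton can store $j$ in $n$ registers, an empty register standing for the bit $0$. It can increment $j$ and compute $E_j$ using polynomially many states. It begins by checking that all cells are nonempty.

Unions of cells now correspond to vectors $\xi\in\{0,1\}^{2^n}$, and hence to the $2^{2^n}$ places in a row. To increment such an address $X$, the automaton goes through $E_0,E_1,\dots$ in order. It removes cells as long as they are contained in $X$, and adds the first cell that is not.

**Rows.** A row is stored in tuples $\bar Y_t$ for $t\in T$. Address $X$ carries tile $t$ if $\Pi(X,\bar Y_t)$ holds. The automaton keeps the previous row, guesses the next one, and runs through all addresses. It checks that each address carries exactly one tile and that the compatibility relations hold. After a row that begins with the final tile, it may enter an accepting loop. The first row is checked against the initial tile.

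The automaton has polynomial size, and every accepting run describes a tiling.

Conversely, take a tiling. For each row and each tile $t$, apply Barrington's theorem to the function saying that address $\xi$ carries $t$ in that row. Reserve pairwise disjoint intervals of positions for these finitely many programs, with one position for each instruction.

Put the position of an instruction $(j,g^0,g^1)$ into the cell $E_j$. Let the tuple $\bar Y_t$ of the corresponding row encode $(g^0,g^1)$ at that position, and let it be zero outside its own interval. Add one unused position to every cell. With these values the automaton has an accepting run.

Finally, the accepting runs of this automaton are described by an LTL formula of polynomial size, with one additional variable for each state. Hence satisfiability, and with it model checking, is 2EXPSPACE-hard for these three fixed relations. ∎
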